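\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newcommand{\head}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}\medskip}
\newcommand{\keff}{k_{\rm eff}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\large\bf A SHARP THRESHOLD FOR ADMISSIBILITY OF THE USUAL CONFIDENCE INTERVAL IN REGRESSION WITH INEQUALITY RESTRICTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
SHORT RUNNING TITLE: ADMISSIBILITY UNDER RESTRICTIONS
\end{center}

\begin{center}
{\bf Summary}
\end{center}

\noindent Suppose that the coefficients of a normal linear regression with unknown error variance are known to satisfy finitely many linear inequalities. We determine exactly when the usual $t$ interval for a linear combination of the coefficients is strongly admissible among all confidence procedures. For example, knowing the signs of $k$ nuisance parameters, orthogonal to each other and to the parameter of interest, makes this interval inadmissible if and only if $k \ge (1+2m/t^2)^2$. Here $m$ is the number of residual degrees of freedom and $t$ is the critical value. When the error variance is known, no number of such restrictions has this effect.

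\bigskip

\noindent{\sl Keywords:} admissibility; confidence interval; order restriction; sign restriction; unknown variance.

\head{1. Introduction}

We observe $Y \sim N(X\beta, \sigma^2 I_n)$, where the $n \times p$ design matrix $X$ has rank $p<n$ and both $\beta$ and $\sigma^2>0$ are unknown. Write $m=n-p$, and let $\hat\beta$ and $\hat\sigma^2$ be the least squares estimator and the residual mean square. Interest lies in $\theta = a^T\beta$, for a fixed $a \ne 0$. Put $\hat\Theta = a^T\hat\beta$ and $v = a^T(X^TX)^{-1}a$. For $0<\alpha<1$, the usual interval with coverage $1-\alpha$ is
\begin{equation*}
I = \big[\hat\Theta \pm t(m)\sqrt{v}\,\hat\sigma\big],
\end{equation*}
where $t(m)$ is the $1-\alpha/2$ quantile of the $t_m$ distribution.

Kabaila, Giri \& Leeb (2010) proved that $I$ is strongly admissible within a class of intervals designed to use uncertain prior information about a nuisance parameter. Leeb \& Kabaila (2017) proved admissibility among all procedures, with expected lengths compared conditionally on $\hat\sigma^2$. In both papers the competitor must match $I$ at every $\beta \in \R^p$. Some prior information, however, is certain: the signs of several effects, or the ordering of a set of blocks, may be known. How much information of this kind does it take to make $I$ inadmissible?

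Ketz \& McCloskey (2021) and Cox (2024) use inequalities on nuisance parameters to shorten confidence intervals, with the covariance matrix known or consistently estimated. Their gains come from correlation between $\hat\Theta$ and the estimators of the restricted parameters. If there is no such correlation and $\sigma^2$ is known, then uniform improvement is impossible (see Section 4). If $\sigma^2$ is unknown, the estimators of the nuisance parameters also carry information about $\sigma^2$, as in Stein (1964).

We show that this information permits a uniform improvement on $I$ precisely when the effective number of restrictions reaches $(1+2m/t(m)^2)^2$. We know of no earlier result of this type. The effective number is defined in Section 2, and the result is stated in Section 3. Section 4 gives the comparison with known error variance.

\head{2. Description of the restrictions}

The prior information is that $\beta$ belongs to the nonempty set
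\begin{equation*}
{\cal B} = \{\beta : c_j^T\beta \ge t_j \text{ for } j=1,\ldots,k\},
\end{equation*}
where the nonzero vectors $c_j$ and the numbers $t_j$ are specified. The $c_j$ may be linearly dependent. Call the $j$th restriction {\sl orthogonal} if $c_j^T\hat\beta$ and $\hat\Theta$ are uncorrelated. Let $R$ be the correlation matrix of $(c_1^T\hat\beta,\ldots,c_k^T\hat\beta)$. Define the {\sl effective number of restrictions} $\keff \in [1,\infty]$ by
\begin{equation*}
\frac{1}{\keff} = \min\Big\{ w^TRw : \ w_j \ge 0,\ \sum_{j=1}^k w_j = 1 \Big\}.
\end{equation*}
For the unrestricted model we set $k=\keff=0$. Three examples are as follows.
\begin{enumerate}
\item If the signs of $k$ parameters with uncorrelated estimators are known, then $\keff=k$.
\item If the ordering of $q$ parameters with uncorrelated, equally precise estimators is known, then $\keff=q(q^2-1)/6$ (see Appendix B).
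\item If some $c_j^T\beta$ is restricted both from above and from below, then $\keff=\infty$.
\end{enumerate}

As in Joshi (1969), a {\sl confidence procedure} is a measurable function $\varphi(\hat\beta,\hat\sigma,\theta)$ with values in $[0,1]$, giving the probability that $\theta$ is included in the confidence set. Its length is $\int\varphi\,d\theta$. By sufficiency, nothing is lost by using only $(\hat\beta,\hat\sigma)$. We impose no invariance or smoothness conditions. The procedure corresponding to $I$ is denoted by $\varphi_0$.

\head{3. Main result}

Consider the following two requirements on a confidence procedure $\varphi$.
\begin{enumerate}
\item[$(a)$] $E_{\beta,\sigma^2}(\text{length of }\varphi) \le E_{\beta,\sigma^2}(\text{length of }I)$ for all $\beta\in{\cal B}$ and $\sigma^2>0$.
\item[$(b)$] $E_{\beta,\sigma^2}\,\varphi(\hat\beta,\hat\sigma,a^T\beta) \ge 1-\alpha$ for all $\beta\in{\cal B}$ and $\sigma^2>0$.
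\end{enumerate}
We call $I$ {\sl strongly admissible on} ${\cal B}$ if no procedure meets both requirements with a strict inequality somewhere. Define
\begin{equation*}
K(m) = \left(1+\frac{2m}{t(m)^2}\right)^2 .
\end{equation*}

\begin{theorem}
The interval $I$ is strongly admissible on ${\cal B}$ if and only if every restriction is orthogonal and $\keff<K(m)$. More precisely:
\begin{enumerate}
\item[(i)] If every restriction is orthogonal and $\keff<K(m)$, then any procedure satisfying $(a)$ and $(b)$ equals $\varphi_0$ almost everywhere.
\item[(ii)] If every restriction is orthogonal and $\keff\ge K(m)$, then there is a nonrandomized interval for which both $(a)$ and $(b)$ hold strictly at every $\beta\in{\cal B}$ and $\sigma^2>0$.
\item[(iii)] If some restriction is not orthogonal, then there is a nonrandomized interval for which $(b)$ holds and $(a)$ holds strictly at every $\beta\in{\cal B}$ and $\sigma^2>0$.
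\end{enumerate}
\end{theorem}

\noindent Appendix A contains the proof. The substance of the theorem is the threshold in (i) and (ii). Part (iii) is a finite-sample, unknown-variance counterpart of the result of Cox (2024). The case $k=0$ of (i) is the question, for one coefficient, raised in Remark 3.5 of Leeb \& Kabaila (2017).

When $\keff$ is finite, the interval constructed for (ii) is still centred at $\hat\Theta$. Its length is that of $I$ multiplied by a bounded function of $t$ statistics for the restricted parameters. It is a small perturbation of $I$, and we make no claim about the largest possible gain.

The value of the threshold can be understood informally as follows. Put $\kappa^2=1+t(m)^2/m$, and let $\tau$ be the nuisance parameter in orthonormal coordinates. The proof weighs coverage at error standard deviation $\kappa\sigma$ against expected length at $\sigma$, as $\sigma\to0$. For a suitable $\tau$, a gain in coverage at $\tau$ is paid for in expected length somewhere in the ball whose diameter joins $\tau/\kappa^2$ to $\tau$. So an improvement requires the restrictions to exclude part of this ball. The half-angle that the ball subtends at the origin has sine $K(m)^{-1/2}$, while the widest circular cone allowed by the restrictions has half-angle with sine $\keff^{-1/2}$.

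As an illustration, suppose that $\theta$ is an effect in an orthogonal factorial design and that the signs of $k$ other effects are known. For $95\%$ intervals, Theorem 1 gives the following values.
\begin{center}
\begin{tabular}{l|ccccccc}
$m$ & 1 & 2 & 3 & 4 & 5 & 10 & 20\\ \hline
$K(m)$ & 1.02 & 1.48 & 2.54 & 4.15 & 6.32 & 25.3 & 103.9\\
least $k$ for which $I$ is dominated & 2 & 2 & 3 & 5 & 7 & 26 & 104
\end{tabular}
\end{center}
Since $K(m)>1$, a single orthogonal restriction never suffices. Order restrictions are much stronger than sign restrictions, as the next result shows.

\begin{corollary}
Suppose that the $i$th of $q\ge2$ pairs of observations has means $\mu_i+\theta/2$ and $\mu_i-\theta/2$, with independent $N(0,\sigma^2)$ errors, and that $\mu_1\le\cdots\le\mu_q$. The paired $t$ interval for $\theta$ is strongly admissible if and only if $q(q^2-1)/6<K(q-1)$. At the $95\%$ level, this holds only for $q=2$.
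\end{corollary}

The same threshold governs convex restrictions. For a nonempty closed convex set ${\cal C}\subset\R^p$, call an inequality $c^T\beta\ge t$, with $c\neq0$, {\sl valid} if it holds throughout ${\cal C}$. Let $\keff({\cal C})$ be the supremum of $\keff$ over finite systems of valid inequalities.

\begin{corollary}
If every valid inequality is orthogonal and $\keff({\cal C})<K(m)$, then $I$ is strongly admissible on ${\cal C}$. It is not strongly admissible on ${\cal C}$ if some valid inequality is not orthogonal, if $\keff({\cal C})>K(m)$, or if $\keff({\cal C})=K(m)$ and the supremum is attained. The supremum is attained whenever ${\cal C}$ is a cone.
\end{corollary}

\noindent Both corollaries are proved in Appendix B. For convex sets, the one case that we leave undecided is that of an unattained supremum equal to $K(m)$.

\head{4. Comparison with known error variance}

Suppose now that $\sigma^2$ is known, and replace $t(m)\hat\sigma$ in $I$ by $\sigma$ times the corresponding normal quantile. Earlier results show that this interval is strongly admissible on ${\cal B}$ if and only if every restriction is orthogonal, whatever the value of $\keff$.

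For sufficiency we use the argument of Kabaila, Giri \& Leeb (2010, Section 4). In the coordinates $(\theta,\tau)$ of Appendix A, orthogonal restrictions involve only $\tau$. Fix one permitted $\tau$, and average a competing procedure over the distribution of $\hat\tau$. This gives a procedure based on $\hat\Theta$ alone. By Theorem 5.1 of Joshi (1969), if such a procedure has no greater expected length and no smaller coverage than the usual interval for every real $\theta$, then it equals the usual procedure almost everywhere. The usual procedure takes only the values 0 and 1, and $\hat\tau$ has a positive density. Hence the competitor itself equals the usual procedure almost everywhere.

For necessity, take a restriction that is not orthogonal. If it involves $\theta$ alone, truncate the usual interval. Otherwise use the interval of Cox (2024). By construction it is never longer than the usual interval and is shorter with positive probability. By his Theorem 1, its coverage is at least $1-\alpha$ whenever the restriction holds.

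The threshold in Theorem 1 is therefore entirely due to the estimation of $\sigma^2$.

\head{Appendix A: Proof of Theorem 1}

We first put the model in canonical form. Lemmas 1 and 2 then deal with admissibility, and Lemmas 3 and 4 construct the improved intervals. The theorem is deduced from these lemmas at the end of the appendix.

Rescale $\theta$ so that $v=1$, and put $d=p-1$. An invertible linear map takes $\hat\beta$ to $(\hat\Theta,\hat\tau)$ and $\beta$ to $(\theta,\tau)$, where
\begin{equation*}
\hat\Theta\sim N(\theta,\sigma^2),\qquad \hat\tau\sim N(\tau,\sigma^2I_d),\qquad S=\sqrt m\,\hat\sigma
\end{equation*}
are independent. The density of $S$ is proportional to $s^{m-1}e^{-s^2/(2\sigma^2)}$. The letters $X$, $Y$ and $a$ are now free for other uses. Define
\begin{equation*}
\gamma=\frac{t(m)}{\sqrt m},\qquad \kappa=\sqrt{1+\gamma^2},\qquad \rho_*=\frac{\gamma^2}{2+\gamma^2}=K(m)^{-1/2}.
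\end{equation*}
Thus $I=[\hat\Theta\pm\gamma S]$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $C$ for a finite positive constant whose value may change at each occurrence. For $\tau,x\in\R^d$ and $s\ge0$, let
\begin{equation*}
Q_\tau(x,s)=s^2+\frac{|x-\tau|^2}{\kappa^2},\qquad y_\tau(x)=\frac{\tau+\gamma^2x}{\kappa^2}.
\end{equation*}
Call a closed set $T\subset\R^d$ {\sl wide} if $T=\R^d$, or if there are a unit vector $e$ and a number $\rho>\rho_*$ such that $T$ contains $\{y:|y-re|\le\rho r\}$ for every $r>0$.

\begin{lemma}
Let $T$ be wide, and let $F$ be a nonempty closed subset of $\R^d\times[0,\infty)$. There exist $\tau\in T$ and $\delta>0$ such that $T$ contains the ball of radius $\delta$ about $y_\tau(x)$ whenever $(x,s)\in F$ and $Q_\tau(x,s)\le\min_FQ_\tau+\delta$.
\end{lemma}

\begin{proof}
The case $T=\R^d$ is trivial. Otherwise choose $\eta>0$ with $\rho_*\sqrt{1+2\eta}<\rho$, and define
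\begin{equation*}
f(r)=\min_{(x,s)\in F}\big(|x-re|^2+\kappa^2s^2\big).
\end{equation*}
The function $f(r)/r^2$ is nonnegative and locally Lipschitz on $(0,\infty)$. Its derivative cannot be less than $-\eta/r$ almost everywhere, since the function would then tend to $-\infty$. So there is an $r>0$ at which $f$ is differentiable and
\begin{equation*}
f(r)\le \tfrac12 rf'(r)+\tfrac12\eta r^2 .
\end{equation*}
Take $\tau=re$, and let $(x,s)$ be any minimizer of $Q_\tau$ on $F$. The function $r'\mapsto|x-r'e|^2+\kappa^2s^2$ lies above $f$ and touches it at $r$, so that $f'(r)=2(r-e^Tx)$. Therefore $|x-re|^2\le r^2-re^Tx+\eta r^2/2$, which rearranges to
\begin{equation*}
|x-re/2|\le (r/2)\sqrt{1+2\eta}.
\end{equation*}
With $r_1=r(2+\gamma^2)/(2\kappa^2)$, it follows that
\begin{equation*}
|y_\tau(x)-r_1e|=\frac{\gamma^2}{\kappa^2}\,|x-re/2|\le\rho_*\sqrt{1+2\eta}\;r_1<\rho r_1 .
\end{equation*}
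Hence $y_\tau(x)$ is an interior point of $T$ for every minimizer. The sublevel sets of $Q_\tau$ in $F$ are compact, and this gives the required $\delta$.
\end{proof}

The next proof draws on three classical devices. These are a slowly varying weight on $\theta$ (Blyth, 1951), a normal prior on means that offsets a difference in variances (Lehmann \& Stein, 1948), and a comparison of exponential rates at extreme parameter values (Stein, 1956).

\begin{lemma}
Suppose that ${\cal B}=\{(\theta,\tau):\tau\in T\}$, where $T$ is wide. If $\varphi$ satisfies $(a)$ and $(b)$, then $\varphi=\varphi_0$ almost everywhere.
\end{lemma}

\begin{proof}
Write $(z,x,s)$ for the value of $(\hat\Theta,\hat\tau,S)$. Put $D=\varphi-\varphi_0$ and $d\nu=s^{m-1}\,d\theta\,dz\,dx\,ds$. Assume that $D$ is not zero almost everywhere. Let $F\subset\R^d\times[0,\infty)$ be the support of the $(x,s)$-marginal of the measure $|D|\,d\nu$. Then $F$ is closed and nonempty, and $D=0$ almost everywhere on $\{(x,s)\notin F\}$. Take $\tau$ and $\delta$ from Lemma 1, and write
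\begin{equation*}
Q=Q_\tau,\qquad Q_0=\min_FQ,\qquad F_1=F\cap\{Q\le Q_0+\delta\}.
\end{equation*}
Fix $0<\eta<\min(\delta,\delta^2)/4$. For small $\sigma\in(0,1)$, define
\begin{equation*}
\epsilon=e^{-\eta/\sigma^2},\qquad h(\theta)=e^{-\epsilon|\theta|},\qquad \bar h(z)=Eh(z+\sigma Z),
\end{equation*}
where $Z\sim N(0,1)$. Both $h$ and $\bar h$ integrate to $2/\epsilon$. In this proof, $C$ does not depend on $\sigma$.

Apply $(b)$ at $(\theta,\tau)$ with standard deviation $\kappa\sigma$, and integrate against $h(\theta)$. This gives $\int DA_1\,d\nu\ge0$, where
\begin{equation*}
A_1=h(\theta)\exp\left(-\frac{(z-\theta)^2+|x-\tau|^2+s^2}{2\kappa^2\sigma^2}\right).
\end{equation*}
Next apply $(a)$ at $(\theta',y)$ with standard deviation $\sigma$. Integrate over $\theta'\in\R$ against $h(\theta')$, and over $y\in T$ against the $N(\tau,\gamma^2\sigma^2I_d)$ density. This gives $\int DA_2\,d\nu\le0$, where
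\begin{equation*}
A_2=\bar h(z)\,\pi(x)\,e^{-Q(x,s)/(2\sigma^2)}
\end{equation*}
and $\pi(x)$ is the probability of $T$ under $N\big(y_\tau(x),\gamma^2\kappa^{-2}\sigma^2I_d\big)$. Both integrals converge absolutely, the second because $\int\varphi A_2\,d\nu\le\int\varphi_0A_2\,d\nu<\infty$. Thus
\begin{equation}
\label{lagr}
\int D\,(A_1-A_2)\,d\nu\ge0 .
\end{equation}
We show that \eqref{lagr} fails for small $\sigma$.

Write $\log(A_1/A_2)=\Delta+\Gamma$, where
\begin{equation*}
\Delta=\frac{\gamma^2s^2-(z-\theta)^2}{2\kappa^2\sigma^2},\qquad \Gamma=\log\frac{h(\theta)}{\bar h(z)}-\log\pi(x).
\end{equation*}
Since $\varphi_0$ is the indicator of $\{\Delta\ge0\}$, we have $D\Delta\le0$. Also $|\Delta|\ge\xi^2/2$, where $\xi=\big||z-\theta|-\gamma s\big|/(\kappa\sigma)$. On $F_1$, Lemma 1 gives
\begin{equation*}
1-\pi(x)\le P(\chi^2_d>\delta^2/\sigma^2)\le2^{d/2}e^{-\delta^2/(4\sigma^2)}=o(\epsilon).
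\end{equation*}
Jensen's inequality gives $e^{-\epsilon\sigma}\le\bar h(z)/h(z)\le(Ee^{|Z|})^{\epsilon\sigma}\le e^{2\epsilon\sigma}$. As $F_1$ is compact, it follows that, for small $\sigma$,
\begin{equation}
\label{Gam}
|\Gamma|\le\epsilon(|z-\theta|+3)\le C\epsilon(1+\xi)\qquad\text{when }(x,s)\in F_1 .
\end{equation}

\smallskip
\noindent\underbar{Positive part on $F_1$} \ If $D(A_1-A_2)>0$, then $|\Delta|\le|\Gamma|$. By \eqref{Gam}, this forces $\xi\le C\epsilon^{1/2}$ and $|\Delta+\Gamma|\le C\epsilon$, so that $|A_1-A_2|\le C\epsilon A_2$. For each $(z,x,s)$, the values of $\theta$ concerned have measure at most $C\epsilon^{1/2}$. Integrating over $\theta$, then $z$, then $F_1$, we find that this part contributes at most $C\epsilon^{1/2}e^{-Q_0/(2\sigma^2)}$ to \eqref{lagr}.

\smallskip
\noindent\underbar{Positive part on $F\setminus F_1$} \ Here we use
\begin{equation*}
D(A_1-A_2)\le(1-\varphi_0)A_1+\varphi_0A_2\le\big(h(\theta)e^{-\xi^2/2}+\varphi_0\bar h(z)\big)e^{-Q/(2\sigma^2)} .
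\end{equation*}
The integral of the right-hand side over $(\theta,z)$ is at most $C\epsilon^{-1}(1+s)e^{-Q/(2\sigma^2)}$. Since $Q>Q_0+\delta$ and $\sigma<1$,
\begin{equation*}
e^{-Q/(2\sigma^2)}\le Ce^{-(Q_0+\delta)/(2\sigma^2)}e^{-Q/2}\le C\epsilon^2e^{-Q_0/(2\sigma^2)}e^{-Q/2}.
\end{equation*}
So this part contributes at most $C\epsilon\,e^{-Q_0/(2\sigma^2)}$.

\smallskip
\noindent\underbar{Negative part} \ By the definition of $F$, there is a bounded set $H$ with $\nu(H)>0$ on which $(x,s)\in F_1$, $Q<Q_0+\eta/2$, and both $|D|$ and $|\gamma^2s^2-(z-\theta)^2|$ are bounded away from zero. This set does not depend on $\sigma$. As $\sigma\to0$, we have $|\Delta|\to\infty$, $\Gamma\to0$ and $\bar h\pi\to1$, uniformly on $H$. Hence, on $H$ and for small $\sigma$,
\begin{equation*}
D(A_1-A_2)=-|D|\,A_2\,|e^{\Delta+\Gamma}-1|\le-C^{-1}\epsilon^{1/4}e^{-Q_0/(2\sigma^2)} .
\end{equation*}

\smallskip
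The integral in \eqref{lagr} is therefore at most $(C\epsilon^{1/2}-C^{-1}\epsilon^{1/4})e^{-Q_0/(2\sigma^2)}$. This is negative for small $\sigma$, which contradicts \eqref{lagr}.
\end{proof}

\begin{lemma}
Let $\omega=u^T\tau+\lambda\theta$, where $u$ is a unit vector. Suppose either that $\lambda>0$ and $\omega\ge0$ on ${\cal B}$, or that $\lambda=0$ and $\omega$ is bounded on ${\cal B}$. Then there is a nonrandomized interval for which $(a)$ and $(b)$ hold strictly everywhere.
\end{lemma}

\begin{proof}
Put $\hat\omega=u^T\hat\tau+\lambda\hat\Theta$. A set ${\cal A}$ of points $(y,x,s)\in\R^2\times(0,\infty)$ defines the confidence set $\{\theta:(\hat\Theta-\theta,\hat\omega,S)\in{\cal A}\}$, and $I$ corresponds to ${\cal A}=\{|y|\le\gamma s\}$. Up to positive factors not depending on ${\cal A}$, the coverage ($i=1$) and the expected length ($i=2$) equal
\begin{equation*}
\int_{\cal A}e^{-q_i/(2\sigma^2)}s^{m-1}\,dy\,dx\,ds,
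\end{equation*}
where
\begin{equation*}
q_1=y^2+(x-\lambda y-\omega)^2+s^2,\qquad q_2=\frac{(x-\omega)^2}{1+\lambda^2}+s^2 .
\end{equation*}
We exhibit points $P$ and $P'$ on the surface $|y|=\gamma s$ such that, for all permitted $\omega$,
\begin{equation}
\label{swap}
q_1(P)-q_1(P')>0\qquad\text{and}\qquad q_2(P')-q_2(P)>0 .
\end{equation}

\smallskip
\noindent\underbar{Case 1} \ $\lambda>0$. Take $P=(\gamma,-2\lambda\gamma,1)$ and $P'=(-\gamma,-3\lambda\gamma,1)$. The first difference is $5\lambda^2\gamma^2+2\lambda\gamma\omega$, and the second is this quantity divided by $1+\lambda^2$.

\smallskip
\noindent\underbar{Case 2} \ $\lambda=0$. Take $P=(\gamma s_0,0,s_0)$ and $P'=(\gamma,x_0,1)$, where $s_0=(1+x_0^2/\kappa)^{1/2}$. The differences are $(\kappa-1)x_0^2+2x_0\omega$ and $(1-\kappa^{-1})x_0^2-2x_0\omega$. For large $x_0$, both exceed 1 for all permitted $\omega$.

\smallskip
The differences are affine in $\omega$, with coefficients continuous in $(P,P')$. So in either case \eqref{swap} continues to hold, for all permitted $\omega$ at once, when the two points range over small neighbourhoods of $P$ and $P'$.

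For $(x,s)$ in a small rectangle, move the endpoint of $I$ near $P$ inwards by a small constant. For $(x,s)$ in a disjoint small rectangle, move the endpoint near $P'$ outwards by a small constant. Choose the constants so that the removed and added sets lie in the two neighbourhoods and have equal measure under $s^{m-1}\,dy\,dx\,ds$. The result is an interval. By \eqref{swap}, it has greater coverage and smaller expected length than $I$, for every permitted $\omega$ and every $\sigma$.
\end{proof}

The last lemma supplies the other side of the threshold. Its first step is an integration by parts in the manner of Stein (1981).

\begin{lemma}
Let $u_1,\ldots,u_k$ and $e$ be unit vectors, and let $w_1,\ldots,w_k$ be positive numbers with sum 1. Suppose that $\sum_jw_ju_j=\rho e$ and $u_j^Te=\rho$ for all $j$, where $0<\rho\le\rho_*$. There is a nonrandomized interval centred at $\hat\Theta$ that has greater coverage and smaller expected length than $I$ for all $\theta$, all $\sigma$ and all $\tau$ with $u_1^T\tau,\ldots,u_k^T\tau\ge0$.
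\end{lemma}

\begin{proof}
\underbar{Construction} \ Put $\rho'=\sqrt{1-\rho^2}$. The condition $\rho\le\rho_*$ is equivalent to
\begin{equation}
\label{narrow}
2\kappa\rho\le\gamma^2\rho' .
\end{equation}
The vector $f_j=(e-\rho u_j)/\rho'$ has length 1 and is orthogonal to $u_j$. Let $0<\delta\le1/(4\kappa)$ and $b_1=\kappa^{-1}+\delta$. For real $x,y$ and $s>0$, define
\begin{equation*}
r=\sqrt{s^2+y^2},\qquad \xi=\max\left(0,\ \delta^2-\frac{(x+s+b_1y)^2}{r^2}\right),\qquad h_N=\frac{\xi^N}{r},
\end{equation*}
and
\begin{equation*}
g_0(x,y,s)=s^2\,\frac{\partial h_4}{\partial x}-x\left((m+1)h_4+s\,\frac{\partial h_4}{\partial s}\right).
\end{equation*}
In this proof, $C$ depends only on $m$, $\alpha$, $\rho$ and the $w_j$. Where $\xi>0$ we have $|x|\le Cr$, and the two derivatives are at most $C\xi^3/r^2$ in absolute value. Thus $|g_0|\le C\xi^3$. In particular, $g_0$ is bounded and
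\begin{equation}
\label{gsq}
g_0^2\le C\,r\,h_6 .
\end{equation}
Put $X_j=u_j^T\hat\tau$, $Y_j=f_j^T\hat\tau$ and $g(s)=\sum_jw_j\,g_0(X_j,Y_j,s)$. Our interval is
\begin{equation*}
J=\Big[\hat\Theta\pm\gamma S\big(1+\epsilon g(S)-\epsilon^2g(S)^2\big)\Big],
\end{equation*}
where $\epsilon>0$ and $\epsilon\sup|g_0|\le1/2$. We will choose first $\delta$ and then $\epsilon$. Since $g_0$ is homogeneous of degree zero and the permitted values of $\tau$ form a cone, we may take $\sigma=1$. Write
\begin{equation*}
\tau_j=u_j^T\tau\ge0,\qquad \ell=e^T\tau,\qquad \eta_j=f_j^T\tau=(\ell-\rho\tau_j)/\rho' .
\end{equation*}
Then $\sum_jw_j\tau_j=\rho\ell$, so that $\ell\ge0$ and $\tau_j,|\eta_j|\le C\ell$. For each $j$, the variables $X_j\sim N(\tau_j,1)$ and $Y_j\sim N(\eta_j,1)$ are independent.

\medskip
\noindent\underbar{Reduction to two integrals} \ With $\psi=s^{m+1}h_4$, we have $s^mg_0=s\,\partial\psi/\partial x-x\,\partial\psi/\partial s$. Integrate by parts in $x$ and $s$. There are no boundary terms, because $0\le\psi\le s^m$. For $\lambda>0$ we obtain
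\begin{equation}
\label{parts}
\begin{split}
&\int_0^\infty E g(s)\,s^me^{-\lambda s^2/2}\,ds\\
&\quad=-\sum_jw_j\int_0^\infty E\big[\big(\tau_j+(\lambda-1)X_j\big)h_4(X_j,Y_j,s)\big]\,s^{m+2}e^{-\lambda s^2/2}\,ds .
\end{split}
\end{equation}
Taking $\lambda=1$ shows that $E[Sg(S)]\le0$. So $J$ has strictly smaller expected length than $I$, unless $g(S)=0$ almost surely.

By Taylor's theorem and the boundedness of $\Phi'$ and $\Phi''$,
\begin{equation*}
\Phi\big(\gamma s(1+\epsilon g-\epsilon^2g^2)\big)-\Phi(\gamma s)\ge\epsilon\gamma s\,\phi(\gamma s)\,g-C\epsilon^2s(1+s)g^2 .
\end{equation*}
Hence $P(\theta\in J)-(1-\alpha)$ is at least a positive constant times $\epsilon B_1-C\epsilon^2B_2$, where
\begin{equation*}
B_1=\int_0^\infty Eg(s)\,s^me^{-\kappa^2s^2/2}\,ds,\qquad
B_2=\int_0^\infty E[g(s)^2]\,s^m(1+s)e^{-s^2/2}\,ds .
\end{equation*}
It is enough to find one $\delta$ such that $B_1>0$ and $B_2\le CB_1$ for all permitted $\tau$. Indeed, $B_1>0$ rules out $g(S)=0$ almost surely, and any sufficiently small $\epsilon$ then serves for all these $\tau$.

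\medskip
\noindent\underbar{Representation by lines} \ Define
\begin{equation*}
\chi(a,b)=\max\big(0,\ \delta^2-(a-1)^2-(b-b_1)^2\big),\qquad \zeta=b-\kappa^{-1}.
\end{equation*}
On the disc where $\chi>0$, we have $1/2\le a\le3/2$, $0\le\zeta\le2\delta$ and $\chi\le\zeta(2\delta-\zeta)\le\zeta$. There also $b\le3/(2\kappa)$, so that $b\rho/\rho'\le3/4$ by \eqref{narrow}.

Rotate the $(a,b)$ plane so that one axis points along $(s,y)$, and integrate out the other coordinate. For any continuous function $F$ and $N\in\{4,6\}$, this gives
\begin{equation*}
\int F(x)\,h_N(x,y,s)\,dx=A_N\iint F(-as-by)\,\chi^{N-1/2}\,da\,db,
\end{equation*}
where $1/A_N=\int_{-1}^1(1-t^2)^{N-1/2}dt$. Consequently, for continuous $F$ of polynomial growth,
\begin{equation}
\label{lines}
\begin{split}
&E\big[F(X_j,Y_j)\,h_N(X_j,Y_j,s)\big]\\
&\quad=A_N\iint M_j\,E\big[F(X_j,Y_j)\,\big|\,X_j+bY_j=-as\big]\,\chi^{N-1/2}\,da\,db,
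\end{split}
\end{equation}
where $M_j$ is the density of $X_j+bY_j$ at $-as$. Explicitly,
\begin{gather*}
M_j=\frac{1}{\sqrt{1+b^2}}\,\phi\left(\frac{\mu_j}{\sqrt{1+b^2}}\right),\\
\mu_j=as+\tau_j+b\eta_j=as+\frac{b\ell}{\rho'}+\Big(1-\frac{b\rho}{\rho'}\Big)\tau_j\ge0 .
\end{gather*}
Under the conditioning in \eqref{lines}, $X_j$ has mean $\tau_j-\mu_j/(1+b^2)$, while $Y_j$ has mean $\eta_j-b\mu_j/(1+b^2)$ and variance at most 1. So \eqref{parts}, with $\lambda=\kappa^2$, becomes
\begin{equation}
\label{B1}
B_1=A_4\int_0^\infty\!\!\iint\Big(\sum_jw_jM_jG_j\Big)\chi^{7/2}\,da\,db\ s^{m+2}e^{-\kappa^2s^2/2}\,ds,
\end{equation}
where $G_j=\gamma^2\mu_j/(1+b^2)-\kappa^2\tau_j$.

For fixed $a$, $b$, $s$ and $\ell$, both $M_j$ and $G_j$ are decreasing functions of $\tau_j\ge0$, and these functions do not depend on $j$. Chebyshev's sum inequality therefore gives
\begin{equation*}
\sum_jw_jM_jG_j\ge\Big(\sum_jw_jM_j\Big)\Big(\sum_jw_jG_j\Big).
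\end{equation*}
Now $\sum_jw_j\mu_j=as+\ell(\rho+b\rho')$. Using \eqref{narrow}, we find that
\begin{align*}
(1+b^2)\sum_jw_jG_j&=\gamma^2as+\ell\big(\gamma^2b\rho'-\rho-\kappa^2b^2\rho\big)\\
&\ge\gamma^2as-\rho\ell(\kappa b-1)^2 .
\end{align*}
Let $i$ be an index minimizing $\tau_j$. Then $w_iM_i\le\sum_jw_jM_j\le M_i$, and so
\begin{equation}
\label{cheb}
\sum_jw_jM_jG_j\ge\big(C^{-1}s-C\ell\zeta^2\big)M_i .
\end{equation}
The conditional mean of $(s^2+Y_j^2)^{1/2}$ is at most $C(L+s)$, where $L=1+\ell$. Thus \eqref{gsq}, \eqref{lines} and $\chi^2\le\zeta^2$ give
\begin{equation}
\label{B2}
B_2\le CL\int_0^\infty\!\!\iint M_i\,\zeta^2\chi^{7/2}\,da\,db\ s^m(1+s)^2\,ds .
\end{equation}

\medskip
\noindent\underbar{Uniform bounds} \ We have $0\le\tau_i\le\rho\ell$ and $\rho'\ell\le\eta_i\le\ell/\rho'$. For $\kappa^{-1}\le b\le3/(2\kappa)$, it follows that $\eta_i-b\tau_i\ge\rho'\ell/4$. So both
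\begin{equation*}
q(b)=\frac{\tau_i+b\eta_i}{\sqrt{1+b^2}}\qquad\text{and}\qquad q'(b)=\frac{\eta_i-b\tau_i}{(1+b^2)^{3/2}}
\end{equation*}
lie between $\ell/C$ and $C\ell$. Since $\mu_i/\sqrt{1+b^2}=q(b)+as/\sqrt{1+b^2}$, expanding the square yields
\begin{equation}
\label{M}
C^{-1}M_0\,e^{-C(\ell^2\zeta+\ell s+s^2)}\le M_i\le M_0\,e^{-(\ell^2\zeta+\ell s+s^2)/C},
\end{equation}
where $M_0=\exp\big(-q(\kappa^{-1})^2/2\big)$ does not depend on $a$, $b$ or $s$.

We use three elementary facts. First, for fixed $N\ge0$ and $\lambda>0$, the integral $\int_0^\infty s^Ne^{-\lambda(\ell s+s^2)}ds$ lies between two positive multiples of $L^{-N-1}$. Second, for fixed $\lambda>0$, the quantity $L^2\zeta e^{-\lambda\ell^2\zeta/4}$ is bounded. Hence $\zeta^2e^{-\lambda\ell^2\zeta}$ is at most a constant multiple of
\begin{equation*}
\min(\delta L^{-2},L^{-4})\,e^{-\lambda\ell^2\zeta/2}.
\end{equation*}
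Third, the decreasing function
\begin{equation*}
V(x)=A_4\iint e^{-x\zeta}\chi^{7/2}\,da\,db=\int_0^{2\delta}e^{-x\zeta}\zeta^4(2\delta-\zeta)^4\,d\zeta
\end{equation*}
satisfies $V(x)\le\lambda^5V(\lambda x)$ for $x\ge0$ and $\lambda\ge1$, as the substitution $\zeta=\lambda\zeta'$ shows. So, for fixed $\lambda>0$, $V(\lambda\ell^2)$ lies between two positive multiples of $V(\ell^2)$. None of the constants in these facts depends on $\ell$ or $\delta$.

Insert \eqref{cheb} and \eqref{M} into \eqref{B1}, and \eqref{M} into \eqref{B2}. The three facts give
\begin{align*}
B_1&\ge M_0V(\ell^2)\big(C^{-1}L^{-m-4}-C\,\ell\,L^{-m-3}\,\delta L^{-2}\big)\\
&\ge(C^{-1}-C\delta)\,M_0V(\ell^2)L^{-m-4},\\
B_2&\le C\,M_0V(\ell^2)\,L\cdot L^{-m-1}\cdot L^{-4}=C\,M_0V(\ell^2)L^{-m-4}.
\end{align*}
For a sufficiently small $\delta$, we conclude that $B_1>0$ and $B_2\le CB_1$ for every permitted $\tau$, as required.
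\end{proof}

We can now prove Theorem 1. In canonical form, the $j$th restriction reads $u_j^T\tau+\lambda_j\theta\ge t_j$, where we rescale so that $|u_j|=1$ unless $u_j=0$. It is orthogonal exactly when $\lambda_j=0$. We are free to add the same fixed vector to $\tau$ and $\hat\tau$, and to change the signs of $\theta$ and $\hat\Theta$ together.

Suppose that some $\lambda_j\ne0$, say $\lambda_j>0$. If $u_j\ne0$, translate $\tau$ so that $t_j=0$ and apply Lemma 3. If $u_j=0$, the restriction is $\theta\ge t_j/\lambda_j$. Replacing each endpoint of $I$ by its maximum with $t_j/\lambda_j$ then loses no coverage and shortens $I$ with positive probability. This proves (iii).

Now suppose that all $\lambda_j=0$, so that ${\cal B}=\R\times T$ for a polyhedron $T$. If $k=0$, Lemma 2 applies directly. Otherwise $R$ has entries $u_i^Tu_j$, and $\rho=\keff^{-1/2}$ is the distance from the origin to the convex hull of the $u_j$. Let $\sum_jw_ju_j$ be the nearest point of this hull. When $\rho>0$, write this point as $\rho e$. The nearest point property gives $u_j^Te\ge\rho$ for all $j$, with equality whenever $w_j>0$.

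\medskip
\noindent\underbar{Case 1} \ $\rho>\rho_*$. Translate $\tau$ so that $0\in T$, that is, so that all $t_j\le0$. If $|y-re|\le\rho r$, then $u_j^Ty\ge r\,u_j^Te-\rho r\ge0$ for all $j$. So $T$ is wide and Lemma 2 applies.

\medskip
\noindent\underbar{Case 2} \ $0<\rho\le\rho_*$. Add a large multiple of $e$ to $\tau$, so that all $u_j^T\tau\ge0$ on $T$. Apply Lemma 4 to the restrictions with $w_j>0$.

\medskip
\noindent\underbar{Case 3} \ $\rho=0$. Suppose that $w_1>0$. Since $\sum_jw_ju_j=0$, we have $t_1\le u_1^T\tau\le-\sum_{j>1}w_jt_j/w_1$ on $T$. Apply Lemma 3 with $\lambda=0$.

\medskip
\noindent Case 1 gives (i), and Cases 2 and 3 give (ii). \hfill$\Box$

\head{Appendix B: Proofs of Corollaries 1 and 2}

\begin{proof}[Proof of Corollary 1]
Here $m=q-1$. The estimators of the $\mu_i$ are the pair averages. They have equal variances and are uncorrelated with each other and with $\hat\Theta$. So the $q-1$ restrictions $\mu_{j+1}-\mu_j\ge0$ are orthogonal, and $R$ is tridiagonal with diagonal entries 1 and neighbouring entries $-1/2$.

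Put $x_j=j(q-j)$. Every entry of $Rx$ equals 1. For any probability vector $w$, the Cauchy--Schwarz inequality gives $1=(w^TRx)^2\le(w^TRw)(x^TRx)$, with equality when $w$ is proportional to $x$. Therefore
\begin{equation*}
\keff=x^TRx=\sum_{j=1}^{q-1}j(q-j)=\frac{q(q^2-1)}{6},
\end{equation*}
and the first assertion follows from Theorem 1.

Now let $\alpha=0.05$. For $q=2$ we have $\keff=1<K(1)$, and for $q=3$ we have $\keff=4>K(2)$. For $q\ge4$, the bound $t(m)^2>3$ gives $K(q-1)<(2q+1)^2/9\le q(q^2-1)/6$.
\end{proof}

\begin{proof}[Proof of Corollary 2]
In each case where inadmissibility is claimed, ${\cal C}$ lies in a polyhedron covered by part (ii) or (iii) of Theorem 1. The improvement there is strict at every parameter value, and so it is also an improvement on ${\cal C}$.

The case ${\cal C}=\R^p$ is part of Theorem 1, so assume that ${\cal C}\ne\R^p$. In canonical coordinates, let $U$ be the set of unit normals of valid inequalities. Then $\rho=\keff({\cal C})^{-1/2}$ is the distance from the origin to the closed convex hull of $U$. If ${\cal C}$ is a cone, then $U$ is the set of unit vectors in its dual cone. This set is compact, so its convex hull is compact and the supremum is attained.

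Finally, suppose that every valid inequality is orthogonal and that $\rho>\rho_*$. A closed convex set is the intersection of the closed half-spaces that contain it. So ${\cal C}=\R\times T$, and we may regard $U$ as a subset of $\R^d$. If $\rho e$ is the point of the closed convex hull of $U$ nearest the origin, then $u^Te\ge\rho$ for all $u\in U$. As in Case 1 at the end of Appendix A, a translate of $T$ is wide, and Lemma 2 completes the proof.
\end{proof}

\begin{center}
{\sl References}
\end{center}

\rf {\sc BLYTH, C.R.} (1951). On minimax statistical decision procedures and their admissibility. {\sl Annals of Mathematical Statistics}, {\bf 22}, 22--42.

\rf {\sc COX, G.F.} (2024). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962 (version of August 2026).

\rf {\sc JOSHI, V.M.} (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. {\sl Annals of Mathematical Statistics}, {\bf 40}, 1042--1067.

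\rf {\sc KABAILA, P., GIRI, K. \& LEEB, H.} (2010). Admissibility of the usual confidence interval in linear regression. arXiv:1001.2939.

\rf {\sc KETZ, P. \& McCLOSKEY, A.} (2021). Short and simple confidence intervals when the directions of some effects are known. arXiv:2109.08222.

\rf {\sc LEEB, H. \& KABAILA, P.} (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. {\sl Journal of the Royal Statistical Society, Series B}, {\bf 79}, 801--813. arXiv:1809.07541.

\rf {\sc LEHMANN, E.L. \& STEIN, C.} (1948). Most powerful tests of composite hypotheses. I. Normal distributions. {\sl Annals of Mathematical Statistics}, {\bf 19}, 495--516.

\rf {\sc STEIN, C.} (1956). The admissibility of Hotelling's $T^2$-test. {\sl Annals of Mathematical Statistics}, {\bf 27}, 616--623.

\rf {\sc STEIN, C.} (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. {\sl Annals of the Institute of Statistical Mathematics}, {\bf 16}, 155--160.

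\rf {\sc STEIN, C.} (1981). Estimation of the mean of a multivariate normal distribution. {\sl Annals of Statistics}, {\bf 9}, 1135--1151.

\end{document}
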